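# Explicit matrices with $O(kd)$ rows for block-sparse recovery by mixed $l_2/l_p$-minimization with $p$ of order $\ln^{-1-\alpha}(em/k)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wang and Xu proved that $O(kd+pk\ln(m/k))$ Gaussian measurements suffice, with high probability, for mixed $l_2/l_p$-minimization to recover all signals with $k$ nonzero blocks among $m$ blocks of length $d$. We remove the randomness from this result for small $p$. For every fixed $\alpha>0$, a deterministic polynomial-time algorithm produces a matrix with $O(kd)$ rows for which recovery is exact, stable and robust for all $0<p\le c_\alpha/\ln^{1+\alpha}(em/k)$. For bounded $d$ and $k\ge2$, no family of matrices with $O(kd)$ rows allows a power of the logarithm below $1$. If in addition $p$ is at most a small constant times $1/\ln(2kd)$, we also obtain explicit matrices with $O(kd)$ rows and any prescribed block restricted $p$-isometry constant.

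**Keywords:** Compressed sensing; Block-sparse signal recovery; Mixed $l_2/l_p$-minimization; Restricted $p$-isometry properties; Deterministic measurements

## 1. Introduction

In many sensing problems the nonzero coefficients of the unknown signal occur in groups that are known in advance [1]. We write such a signal as
$$\mathbf x=(\mathbf x[1],\dots,\mathbf x[m])\in\mathbb R^N,\qquad \mathbf x[i]\in\mathbb R^d,\quad N=md,$$
and call it block $k$-sparse if at most $k$ blocks are nonzero. The vector $\mathbf x_k$ keeps the $k$ blocks of $\mathbf x$ with largest Euclidean norm. Given $\Phi\in\mathbb R^{M\times N}$ and data $\mathbf y$ with $\|\Phi\mathbf x-\mathbf y\|_2\le\epsilon$, mixed $l_2/l_p$-minimization $(0<p\le1)$ estimates $\mathbf x$ by a solution $\mathbf x^*$ of
$$\min_{\mathbf z}\ \|\mathbf z\|_{2,p}^p=\sum_{i=1}^m\|\mathbf z[i]\|_2^p\quad\text{subject to}\quad\|\Phi\mathbf z-\mathbf y\|_2\le\epsilon. \tag{1}$$

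Building on Chartrand and Staneva [2] and Shen and Li [3], Wang, Wang and Xu [4] analyzed (1) through the block restricted $p$-isometry constant $\delta_k$. This is the least number such that
$$(1-\delta_k)\|\mathbf c\|_2^p\le\|\Phi\mathbf c\|_p^p\le(1+\delta_k)\|\mathbf c\|_2^p$$
for all block $k$-sparse $\mathbf c$. For $b>1$ and $a=\lceil b^{2/(2-p)}k\rceil/k$, they showed that
$$\delta_{ak}+b\delta_{(a+1)k}<b-1 \tag{2}$$
implies
$$\|\mathbf x-\mathbf x^*\|_2\le C_1\frac{\|\mathbf x-\mathbf x_k\|_{2,p}}{k^{1/p-1/2}}+C_2\epsilon. \tag{3}$$
They also showed that a rescaled Gaussian matrix satisfies (2) with high probability once
$$M\ge C_3(p)kd+pC_4(p)k\ln(m/k), \tag{4}$$
where $C_3$ and $C_4$ stay bounded as $p\to0$.

The factor $p$ in (4) is what nonconvexity gains. When $p$ is of order $1/\ln(m/k)$, only $O(kd)$ measurements are needed, however large $m$ is. For bounded $d$ this order of $p$ is the best possible. Indeed, apply Lemma 2.4 of Foucart, Pajor, Rauhut and Ullrich [5] to signals that use only the first coordinate of each block. It shows that exact recovery of all block $k$-sparse signals, $2\le k\le m/2$, requires
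$$M\ge\frac{p\lfloor k/2\rfloor}{\ln 9}\,\ln\frac m{2k}. \tag{5}$$

The matrices in (4) are random, and no efficient test of (2) is known. We call a matrix *explicit* if it is rational and a deterministic algorithm computes it in time polynomial in $N$. Most work on explicit matrices concerns $d=1$ and convex recovery. Explicit restricted isometries were given by DeVore [6] and Bourgain et al. [7], and Kümmerle and Mixon [8] recently reached sparsity $M^{2/3-o(1)}$. Extractors and expanders give recovery from $k2^{(\log\log m)^{O(1)}}$ measurements [9,10]. By (5), no construction for $l_1$-minimization can have $O(k)$ rows when $m/k\to\infty$.

Vandermonde matrices do have $O(k)$ rows, and $l_p$-minimization succeeds with them when $p$ is small enough [11]. However, real Vandermonde matrices are exponentially ill-conditioned [12], and the argument of Section 2 certifies for them only $p$ of order $1/(k\ln m)$. We know of no published explicit construction with $O(k)$ rows in which $1/p$ is polylogarithmic in $m$ for all $k$.

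In this paper we construct, for every fixed $\alpha>0$, explicit matrices with
$$M\le C_\alpha kd\qquad\text{that work for all}\qquad 0<p\le\frac{c_\alpha}{\ln^{1+\alpha}(em/k)}.$$
For bounded $d$, this matches the Gaussian range and the bound (5) up to the factor $\ln^\alpha(em/k)$, with no probability of failure. For $k=\sqrt m$, for instance, the certified exponent rises from order $1/(\sqrt m\ln m)$ to order $\ln^{-1-\alpha}m$. When $p\ln(2kd)$ is also small, we obtain explicit matrices with $O(kd)$ rows that satisfy (2) after scaling. The precise statement is Theorem 3.2. It does not replace (4) for larger $p$, and its range of $p$ does not grow with $d$.

The construction imitates an adaptive procedure, used for example in set reconciliation [13], which splits the index set until a short sketch determines each part. We take all the sketches at once and give them geometrically decreasing weights. The sketches that the adaptive procedure would skip then become negligible. The others gather in long groups, which can be compressed by distributing encoded symbols along an expander, an idea of Alon, Edmonds and Luby [14]. The power $1+\alpha$ comes from searching for the right depth of splitting in a bounded number of rounds.

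## 2. Restricted $p$-isometry properties

We first reduce both recovery and the restricted $p$-isometry property to one quantity attached to a scalar matrix. Throughout, $\log$ has base $2$ and $[g]=\{1,\dots,g\}$. For a matrix, $\|\cdot\|_1$ is the operator norm from $l_1$ to $l_1$.

**Definition 2.1.** Let $W\ge0$ be an integer. A matrix $A$ has *loss* $W$ on a set $\Sigma$ of vectors if $\|A\|_1\le1$ and $\|A\mathbf c\|_1\ge2^{-W}\|\mathbf c\|_1$ for all $\mathbf c\in\Sigma$.

**Theorem 2.1.** *Let $A\in\mathbb R^{M_0\times m}$ have loss $W$ on the $s$-sparse vectors, where $s=\min(17k,m)$. Let $\Phi=A\otimes I_d$ and $0<p\le1/(W+2)$. If $\|\Phi\mathbf x-\mathbf y\|_2\le\epsilon$, then every minimizer $\mathbf x^*$ of (1) obeys*
$$\|\mathbf x-\mathbf x^*\|_2\le\|\mathbf x-\mathbf x^*\|_{2,1}\le4^{1/p}\frac{\|\mathbf x-\mathbf x_k\|_{2,p}}{k^{1/p-1}}+8^{1/p}\sqrt{M_0}\,\epsilon. \tag{6}$$

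**Proof.** The proof follows the usual null space argument. Put $\mathbf h=\mathbf x^*-\mathbf x$. Let $h_1\ge h_2\ge\cdots$ be its block norms, and let $S$ index the $s$ largest. Every $\mathbf c\in\mathbb R^m$ satisfies
$$\|\mathbf c\|_1\le2^W\|A\mathbf c_S\|_1+\|\mathbf c_{S^c}\|_1\le2^{W+1}\big(\|A\mathbf c\|_1+\|\mathbf c_{S^c}\|_1\big).$$
Take $c_i=\langle\mathbf h[i],\mathbf u\rangle$ and average over $\mathbf u$ in the unit sphere of $\mathbb R^d$. The mean of $|\langle\mathbf v,\mathbf u\rangle|$ is a fixed multiple of $\|\mathbf v\|_2$, so
$$\|\mathbf h\|_{2,1}\le2^{W+1}\Big(\|\Phi\mathbf h\|_{2,1}+\sum_{j>s}h_j\Big). \tag{7}$$

Set $U=\sum_{j>k}h_j^p$ and $X=k^{1-p}\|\mathbf h\|_{2,1}^p$. For $j>s$ we have $h_j^p\le U/(16k)$, and hence $\sum_{j>s}h_j\le(U/16k)^{1/p-1}U$. Since $p\le1/2$ and $2^{p(W+1)}\le2$, the $p$th power of (7) gives
$$X\le2k^{1-p}\|\Phi\mathbf h\|_{2,1}^p+U/2. \tag{8}$$

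Let $T_0$ index the $k$ largest blocks of $\mathbf x$. From $\|\mathbf x^*\|_{2,p}\le\|\mathbf x\|_{2,p}$ and the triangle inequality for $\|\cdot\|_{2,p}^p$,
$$\|\mathbf h_{T_0^c}\|_{2,p}^p\le\|\mathbf h_{T_0}\|_{2,p}^p+2\|\mathbf x-\mathbf x_k\|_{2,p}^p.$$
The left side is at least $U$, and $\|\mathbf h_{T_0}\|_{2,p}^p\le X$ by Hölder's inequality. Inserting this in (8) yields
$$X\le2\|\mathbf x-\mathbf x_k\|_{2,p}^p+4k^{1-p}\|\Phi\mathbf h\|_{2,1}^p.$$
Finally, $\|\Phi\mathbf h\|_{2,1}\le2\sqrt{M_0}\,\epsilon$ and $(u+v)^{1/p}\le2^{1/p-1}(u^{1/p}+v^{1/p})$ for $u,v\ge0$. This proves (6). □

**Remark 2.1.** If also $p\log k\le2$, then $\sqrt k\le2^{1/p}$, and (6) gives (3) with $C_1=8^{1/p}$.

For the restricted $p$-isometry property, and again in Section 3, we need expanders. A map $\Gamma:[g]\times[D]\to[Z]$ is a *$(K,\eta)$-expander* if
$$|\Gamma(S\times[D])|\ge(1-\eta)D|S|\qquad\text{whenever }|S|\le K.$$
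We regard it as a bipartite graph of left degree $D$.

**Lemma 2.1** (Capalbo, Reingold, Vadhan and Wigderson [15, Theorem 7.3]). *For each $\eta\in(0,1)$ there is $C\ge1$ with the following property. Put $\Delta(t)=2^{\lceil C\log^C(t+1)\rceil}$. If $K,t\ge1$, $g\le2^tK$ and $D\ge\Delta(t)$ is a power of two, then a $(K,\eta)$-expander $[g]\times[D]\to[Z]$ with $Z\le CKD$ can be computed in time polynomial in $g$ and $D$.*

We have stated the result in terms of the size of the expanding sets. The cited theorem supplies one degree that is a power of two and at most $\Delta(t)$. Larger degrees come from copies with disjoint right sides.

**Lemma 2.2.** *There is an absolute constant $\gamma$, a negative power of two, such that for every power of two $D\ge1/\gamma$ one can compute in polynomial time a matrix $E\in\mathbb Q^{D\times D/2}$ satisfying, for all $\mathbf v$,*
$$D^{-1}\|\mathbf v\|_1\le\|E\mathbf v\|_1\le\|\mathbf v\|_1,\qquad \|(E\mathbf v)_I\|_1\le\tfrac14\|E\mathbf v\|_1\quad\text{if }|I|\le\gamma D. \tag{9}$$

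**Proof.** Use Lemma 2.1 with $\eta=1/10$. Fix an integer $t$ with $C2^{-t}\Delta(t)\le1/2$, and put $\gamma=2^{-t-1}$. We obtain a $(2\gamma D,1/10)$-expander of degree $\Delta(t)$ with $D$ left and $D/2$ right vertices. Redirecting repeated edges makes it simple without shrinking any neighborhood.

By [10, Lemma 16], a kernel vector of the adjacency matrix of a simple $(2f,\eta)$-expander has at most a fraction $2\eta/(1-2\eta)$ of its $l_1$ norm on any $f$ coordinates. Here this fraction is $1/4$. By rational Gram–Schmidt orthogonalization, choose $D/2$ orthogonal kernel vectors of $l_1$ norm one as the columns of $E$. Then $\|E\|_1\le1$ and
$$\|E\mathbf v\|_1\ge\|E\mathbf v\|_2\ge D^{-1/2}\|\mathbf v\|_2\ge D^{-1}\|\mathbf v\|_1.\qquad\square$$

**Theorem 2.2.** *For each $\delta\in(0,1)$ there are $C,c>0$ with the following property. Let $k\le m$, and let $A\in\mathbb Q^{M_0\times m}$ have loss $W$ on the $k$-sparse vectors. Then one can compute from $A$, in polynomial time, a matrix $\Psi\in\mathbb Q^{M\times md}$ with $M\le CM_0d$ such that $M^{-1/p}\Psi$ has $\delta_k\le\delta$ for all $0<p\le c/(W+\log(2M_0d))$.*

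**Proof.** We use the distance amplification of Alon et al. [16]. Let $D$ be the least power of four with $D\ge\max(2M_0d,1/\gamma)$. Given $\mathbf c$, pad $(A\otimes I_d)\mathbf c$ with zeros and apply $E$. Call the result $\mathbf w$. If $\mathbf c$ is block $k$-sparse, then (9) and $M_0\ge k$ give
$$2^{-W}D^{-1}\|\mathbf c\|_2\le\|\mathbf w\|_1\le D\|\mathbf c\|_2.$$
By (9) again, at least $\gamma D$ entries of $\mathbf w$ have modulus at least $3\|\mathbf w\|_1/(4D)$.

Put $\xi=\delta/4$. By the expander mixing lemma, a fixed power of the Margulis graph [17] is an $r$-regular multigraph on $[D]$, with $r=r(\delta)$, in which every set of $\gamma D$ vertices has at least $(1-\xi)D$ neighbors. For each vertex, form the polynomial of degree less than $r$ whose coefficients are the entries of $\mathbf w$ at its neighbors. Let $\Psi\mathbf c$ list the values of all these polynomials at $1,\dots,\lceil r/\xi\rceil$. Thus $M=D\lceil r/\xi\rceil$.

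Every value has modulus at most $C'\|\mathbf w\|_1$, with $C'=C'(\delta)$. At least $(1-\xi)D$ polynomials have a coefficient of modulus at least $3\|\mathbf w\|_1/(4D)$. By Lagrange interpolation, each of them has fewer than $r$ listed values of modulus below $c'\|\mathbf w\|_1/D$, with $c'=c'(\delta)>0$. Hence
$$(1-\xi)^2e^{-p\Lambda}\|\mathbf c\|_2^p\le M^{-1}\|\Psi\mathbf c\|_p^p\le e^{p\Lambda}\|\mathbf c\|_2^p,\qquad \Lambda=O_\delta(W+\log D).$$
If $p\Lambda\le\delta/2$, both factors lie in $[1-\delta,1+\delta]$. □

## 3. Explicit matrices

In this section we construct matrices with $O(s)$ rows and loss $O(\ln^{1+\alpha}(em/s))$ on the $s$-sparse vectors.

The intermediate vectors have a block structure of their own, and we call their blocks *cells*. Let $\Sigma(g,L;K,s)$ be the set of vectors that consist of $g$ cells of length $L$ and have at most $K$ nonzero cells and at most $s$ nonzero entries. We allow $s=\infty$. We freely increase $g$ and $L$ by padding with zeros.

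### 3.1. Reductions

**Definition 3.1.** Let $w\ge0$ be an integer. A *reduction* from $\Sigma$ to $\Sigma'$ with $J$ *stages* and *gap* $w$ is a matrix $T$ whose rows are partitioned into submatrices $T_1,\dots,T_J$ with $\|T_j\|_1\le1$, and which has the following property. For every $\mathbf c\in\Sigma$ one can mark a set $\Omega$ of rows such that

1. every vector supported on $\Omega$ belongs to $\Sigma'$;
2. $\|\mathbf c\|_1\le2^w\|T\mathbf c\|_1$;
3. $\|(T_j\mathbf c)_{\Omega^c}\|_1\le2^w\sum_{i<j}\|T_i\mathbf c\|_1$ for every $j$.

The marks depend on $\mathbf c$ and are used only in the analysis.

**Lemma 3.1.** *Let $T$ be such a reduction and let $B$ have loss $W$ on $\Sigma'$. Put $\theta=2^{-(W+w+3)}$, and let the diagonal matrix $\Theta$ multiply the rows of stage $j$ by $\theta^j$. Then $B\Theta T$ has loss $(J+1)(W+w+3)$ on $\Sigma$.*

**Proof.** We have $\|\Theta T\|_1\le\sum_{j\ge1}\theta^j\le1$. Let $\mathbf c\in\Sigma$ and $\mathbf z=\Theta T\mathbf c$. By property 3,
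$$\|\mathbf z_{\Omega^c}\|_1\le2^w\sum_i\|T_i\mathbf c\|_1\sum_{j>i}\theta^j\le2^{w+1}\theta\|\mathbf z\|_1=2^{-W-2}\|\mathbf z\|_1.$$
By property 1,
$$\|B\mathbf z\|_1\ge2^{-W}\|\mathbf z_\Omega\|_1-\|\mathbf z_{\Omega^c}\|_1\ge2^{-W-1}\|\mathbf z\|_1.$$
By property 2, $\|\mathbf z\|_1\ge\theta^J2^{-w}\|\mathbf c\|_1$. The last two estimates give the claim. □

**Definition 3.2.** A *sketch* on $\mathbb R^L$ of *height* $\tau=2^t$, *cost* $\rho\in\mathbb N$ and loss $w$ is a list of matrices $A_0,\dots,A_t$ such that $A_i$ has at most $\rho2^i$ rows and has loss $w$ on the $2^i$-sparse vectors.

**Lemma 3.2.** *The matrix $V=(rL^{r-1})^{-1}(j^i)_{0\le i<r,\,1\le j\le L}$ has loss $O(r\log2L)$ on the $r$-sparse vectors. Hence there is a sketch of any height $\tau$ with cost $1$ and loss $O(\tau\log2L)$, which we call the Vandermonde sketch.*

**Proof.** Clearly $\|V\|_1\le1$. Let $\mathbf c$ have support $S$ with $|S|\le r$, and let $j\in S$. The polynomial $f(X)=\prod_{i\in S\setminus\{j\}}(X-i)$ has degree less than $r$ and coefficients of modulus at most $(L+1)^{r-1}$. Also $|f(j)|\ge1$. Therefore
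$$|c_j|\le\Big|\sum_ic_if(i)\Big|\le r(L+1)^{2r}\|V\mathbf c\|_1.$$
Now sum over $j\in S$. □

The next lemma is the main step. It shortens the cells, creates few nonzero cells, and multiplies the sparsity by a factor that does not depend on the depth of the tree.

**Lemma 3.3.** *Let $L=F^\ell$ with integers $F\ge2$ and $\ell\ge1$. A sketch on $\mathbb R^L$ of height $\tau=2^t$, cost $\rho$ and loss $w$ gives a reduction*
$$\Sigma(g,L;K,s)\ \longrightarrow\ \Sigma(gL,\ 2\rho\tau F;\ K+\ell s/\tau,\ 20\rho s)$$
*with $(\ell+1)(t+1)$ stages and gap $w+1$.*

**Proof.** View the coordinates of each cell as the leaves of a complete $F$-ary tree of depth $\ell$. For a node $v$, let $\mathbf c_v\in\mathbb R^L$ be the restriction of its cell to the leaves below $v$, and let $k_v$ be the number of nonzero entries of $\mathbf c_v$.

Stage $(j,i)$ consists of the vectors $A_i\mathbf c_v$ for all nodes $v$ of depth $j$. The stages are ordered lexicographically. Each has norm at most one, because nodes of equal depth have disjoint sets of leaves. We form one output cell from the rows of each root, and one from the rows of all children of each internal node. This gives at most $gL$ cells of length at most $2\rho\tau F$. Property 2 holds because each $\mathbf c_v$ in stage $(\ell,0)$ is $1$-sparse.

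*Marking.* Call $v$ *heavy* if $k_v>\tau$, and *light* otherwise. Say that $v$ *needs* $i\in\{0,\dots,t\}$ if $2k_v>2^i$. With the convention $A_{-1}=0$,
$$\|A_i\mathbf c_v\|_1\le\|\mathbf c_v\|_1\le2^w\|A_{i-1}\mathbf c_v\|_1\qquad\text{if $v$ does not need $i$}. \tag{10}$$
For a root $v$, mark the rows of $A_i\mathbf c_v$ if $v$ needs $i$. For any other node $v$, mark them if its parent is heavy and both $v$ and at least one of its siblings need $i$.

*Property 3.* For roots it follows from (10). Fix $i$ and an internal node $u$. Let $Y_u$ be the sum of $\|A_i\mathbf c_v\|_1$ over the children $v$ of $u$ for which these rows are unmarked.

If $u$ is light, then $Y_u\le\|\mathbf c_u\|_1\le2^w\|A_t\mathbf c_u\|_1$.

If $u$ is heavy, the children that do not need $i$ are covered by (10). An unmarked child $v_0$ that needs $i$ is the only child that does, and
$$A_i\mathbf c_{v_0}=A_i\mathbf c_u-\sum_{v\ne v_0}A_i\mathbf c_v.$$
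So for heavy $u$,
$$Y_u\le\|A_i\mathbf c_u\|_1+2^{w+1}\sum_{v\text{ child of }u}\|A_{i-1}\mathbf c_v\|_1.$$
Both bounds involve only earlier stages. Summing over all $u$ of a given depth proves property 3 with gap $w+1$.

*Property 1.* Marks occur only in the output cells of nonzero roots and in the cells formed by the children of heavy nodes. Leaves are light, and each depth contains at most $s/\tau$ heavy nodes. Thus at most $K+\ell s/\tau$ cells contain marks.

The matrices $A_i$ that a node $v$ needs have at most $4\rho\min(k_v,\tau)$ rows in total. So the roots carry at most $4\rho s$ marks.

For each heavy $u$, choose a child with the largest $k_v$ and call it *principal*. If $A_i$ is marked at the principal child, then another child needs $i$. Hence the children of $u$ carry at most
$$8\rho\sum_{v\text{ non-principal child of }u}\min(k_v,\tau) \tag{11}$$
marks.

Light children of heavy nodes have disjoint sets of leaves, so their values $k_v$ sum to at most $s$. From a heavy non-principal child, descend through principal children for as long as they are heavy. The descent ends at a heavy node with no heavy child. Different starting nodes give different ends, since the start is the first non-principal node met on the way back up. The ends have disjoint sets of leaves, so there are at most $s/\tau$ heavy non-principal children.

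The sum of (11) over all heavy $u$ is therefore at most $16\rho s$, and there are at most $20\rho s$ marks in all. □

**Lemma 3.4.** *Let $\beta\in\mathbb N$. A sketch on $\mathbb R^L$ of height $\tau=2^t\ge\min(s,L)$, cost $\rho$ and loss $w$ gives a reduction*
$$\Sigma(g,L;K,s)\ \longrightarrow\ \Sigma\big(g\lceil2\rho\tau/\beta\rceil,\ \beta;\ K+4\rho s/\beta,\ \infty\big)$$
*with $t+1$ stages and gap $w$.*

**Proof.** We keep the notation of the previous proof and use only the roots, that is, the input cells $v$. Stage $i$ consists of all vectors $A_i\mathbf c_v$. For each $v$, list $A_0\mathbf c_v,\dots,A_t\mathbf c_v$ in this order and cut the list into cells of length $\beta$. Mark $A_i\mathbf c_v$ if $v$ needs $i$.

Property 2 holds because $k_v\le\tau$, and property 3 follows from (10). The marks of $v$ form an initial segment of its list of length at most $4\rho k_v$. They meet no output cell if $k_v=0$, and at most $1+4\rho k_v/\beta$ output cells otherwise. This proves property 1. □

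### 3.2. Compression of long cells

From now on $\eta=\gamma/2$, with $\gamma$ from Lemma 2.2, and $\Delta$ is the function of Lemma 2.1 for this $\eta$.

**Lemma 3.5.** *Let $D=2\beta\ge1/\gamma$ be a power of two. A $(K,\eta)$-expander $\Gamma:[g]\times[D]\to[Z]$ gives a matrix $P$ with $Z$ rows and loss $\log(4D)$ on $\Sigma(g,\beta;K,\infty)$. It maps this set to $KD$-sparse vectors.*

**Proof.** We adapt the collision count of [10]. Let $\mathbf w_j$ be the image under $E$ of the $j$th cell of $\mathbf c$, and define
$$(P\mathbf c)_z=\sum_{(j,y):\,\Gamma(j,y)=z}(\mathbf w_j)_y.$$
The bound $\|P\|_1\le1$ and the sparsity of the image are immediate.

Renumber the nonzero cells so that $\|\mathbf w_j\|_1$ is nonincreasing, and order their pairs $(j,y)$ lexicographically. Call a pair a *collision* if an earlier pair has the same image under $\Gamma$. Let $f_j$ count the collisions in cell $j$. Expansion gives $\sum_{j\le i}f_j\le\eta Di$ for each $i$, so summation by parts gives
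$$\sum_jf_j\|\mathbf w_j\|_1\le\eta D\sum_j\|\mathbf w_j\|_1.$$
Split the collisions of each cell into sets of size at most $\gamma D$ and use (9). The entries at collisions have total modulus at most
$$\frac14\sum_j\Big(1+\frac{f_j}{\gamma D}\Big)\|\mathbf w_j\|_1\le\frac38\sum_j\|\mathbf w_j\|_1.$$
The other pairs have distinct images. Hence
$$\|P\mathbf c\|_1\ge\Big(\frac58-\frac38\Big)\sum_j\|\mathbf w_j\|_1\ge\frac{\|\mathbf c\|_1}{4D}.\qquad\square$$

The degree in Lemma 2.1 is too large for Vandermonde sketches to produce cells of the required length at an acceptable loss. We therefore also use expanders of much smaller degree, which compress less.

**Lemma 3.6.** *Let $\lambda,\kappa\in\mathbb N$, let $D$ be a power of two, and let $q$ be the least power of two with $q\ge\max(D,\lambda\kappa/\eta)$. There is a $(2^\kappa,\eta)$-expander $[2^\lambda]\times[D]\to[Z]$ with $\log Z=(q/D)(\kappa+1)\log q$. Each of its values is computable in time polynomial in $q$.*

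**Proof.** Guruswami, Umans and Vadhan [18, Theorem 3.3, with their parameter $h=2$] give an efficiently computable map $\Gamma_0:\mathbb F_q^\lambda\times\mathbb F_q\to\mathbb F_q^{\kappa+1}$. The first coordinate of $\Gamma_0(f,y)$ is $y$, and
$$|\Gamma_0(S\times\mathbb F_q)|\ge\big(q-(\lambda-1)\kappa\big)|S|\qquad\text{for }|S|\le2^\kappa.$$
Restrict $f$ to $\{0,1\}^\lambda$. Partition $\mathbb F_q$ into $D$ sets $Y$ of equal size, and put $\Gamma(f,Y)=(\Gamma_0(f,y))_{y\in Y}$. Different sets $Y$ have disjoint images. Moreover, $|\Gamma(S\times\{Y\})|$ is at least the mean of $|\Gamma_0(S\times\{y\})|$ over $y\in Y$. Summing over $Y$ gives at least $(D/q)(1-\eta)q|S|$ images. □

### 3.3. The construction

**Theorem 3.1.** *For every $\alpha>0$ there is $C_\alpha$ such that, for all integers $1\le s\le m$, there is an explicit matrix with $m$ columns, at most $C_\alpha s$ rows, and loss at most $C_\alpha\ln^{1+\alpha}(em/s)$ on the $s$-sparse vectors.*

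**Proof.** Put $R=\lceil5/\alpha\rceil$ and $n=\lceil\log(2m/s)\rceil$. All implied constants may depend on $R$, and $\tilde O$ also hides a factor $(\log n)^{O(1)}$. We may assume that $n$ exceeds any given constant depending on $R$, since otherwise the identity matrix has $O(s)$ rows.

Write $\langle u\rangle$ for the least power of two that is at least $u$. Define, in this order,
$$\beta_*=\Delta(n^2),\qquad \tau_*=\langle n\beta_*\rangle,\qquad \sigma=\log\tau_*,\qquad \mu=2\sigma^4,$$
$$\nu=\lceil(2n/\mu)^{1/R}\rceil,\qquad n_j=\mu\nu^j\quad(0\le j\le R).$$
Then
$$\log n\le\sigma=\tilde O(1),\qquad n^{1/(2R)}\le\nu\le n,\qquad 2n\le n_R=O(n).$$

Steps 1 and 2 prove the following statement about small sparsity.

> **Claim.** For $0\le j\le R$ there are integers $\rho_j=O(1)$ and $W_j=\tilde O(\nu^{j+3})$ such that, for every integer $1\le r\le2^{(R-j+1)\sigma}$, we can construct a matrix with $2^{n_j}$ columns, at most $\rho_jr$ rows and loss $W_j$ on the $r$-sparse vectors. For $j=0$ this holds for every $r\le2^\mu$.

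We call these the matrices of *level* $j$. Letting $r$ run through powers of two gives sketches of cost $\rho_j$ and loss $W_j$.

*Step 1: level $0$.* Put $\beta=\Delta(2\mu)$ and $\tau=\langle\mu\beta\rangle$. Then $\log\tau=(\log\log n)^{O(1)}$, so $\tau=n^{o(1)}$. For $r\le\tau$ use Lemma 3.2.

Let $r>\tau$. Apply Lemma 3.3 with $F=2$, $\ell=\mu$ and the Vandermonde sketch of height $\tau$. Then apply Lemma 3.4 with the Vandermonde sketch of height $4\tau$. This gives reductions
$$\Sigma(1,2^\mu;1,r)\to\Sigma(2^\mu,4\tau;\,2r/\beta,\,20r)\to\Sigma(2^{2\mu},\beta;\,82r/\beta,\,\infty).$$
On the last set, Lemma 2.1 with $t=2\mu$ and Lemma 3.5 give a matrix with $O(r)$ rows and loss $\log(8\beta)$. Two applications of Lemma 3.1 give a matrix with the same number of rows and loss $\tau^{O(1)}$ on the $r$-sparse vectors. In both cases the loss is $n^{o(1)}\le\nu^3$.

*Step 2: from level $j-1$ to level $j$.* Put $\rho=\rho_{j-1}$, $\beta=\langle\mu\nu\rangle$ and $\tau=\langle\nu\beta\rangle=\tilde O(\nu^2)$. The Vandermonde sketch of height $\tau$ on $\mathbb R^{2^{n_j}}$ has loss
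$$w=O(\tau n_j)=\tilde O(\nu^{j+2}).$$
In particular, Lemma 3.2 settles the case $r\le\tau$.

Let $r>\tau$. Apply Lemma 3.3 with this sketch, $F=2^{n_{j-1}/2}$ and $\ell=2\nu$. Note that $F^\ell=2^{n_j}$ and $2\tau F\le2^{n_{j-1}}$. Then apply Lemma 3.4 with the sketch of level $j-1$ and height $\langle20r\rangle$. Since $\log r\le R\sigma$, we obtain reductions
$$\Sigma(1,2^{n_j};1,r)\to\Sigma(2^{n_j},2^{n_{j-1}};\,3r/\beta,\,20r)\to\Sigma(2^{2n_j},\beta;\,83\rho r/\beta,\,\infty).$$
The first has $\tilde O(\nu)$ stages and gap $w+1$. The second has $\tilde O(1)$ stages and gap $W_{j-1}$.

Use Lemma 3.6 with $\lambda=2n_j$, $\kappa=(R+1)\sigma$ and $D=2\beta$. We have $83\rho r/\beta\le2^\kappa$, $q/D=O(\nu^{j-1}\sigma)$ and $\log q=O(\sigma)$. Consequently
$$\log Z=O(\nu^{j-1}\sigma^3)\le n_{j-1}.$$
Lemma 3.5 thus maps the last set to $166\rho r$-sparse vectors of length $2^{n_{j-1}}$. Follow it by the matrix of level $j-1$ for this sparsity. Both uses of level $j-1$ are allowed, because
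$$\langle20r\rangle\le166\rho r\le2^{(R-j+2)\sigma}.$$
The product has at most $166\rho^2r$ rows and loss $W_{j-1}+\log(8\beta)$ on the last set. Two applications of Lemma 3.1 give level $j$, with
$$\rho_j=166\rho^2,\qquad W_j=\tilde O\big(\nu(w+W_{j-1})\big)=\tilde O(\nu^{j+3}).$$
This proves the Claim.

*Step 3: arbitrary sparsity.* If $s\le\tau_*$, then $m\le2^n\tau_*\le2^{n_R}$, and we take $m$ columns of a matrix of level $R$.

Otherwise put $g=\lceil s/\tau_*\rceil\le2s/\tau_*$. Since $m/g\le2^{n_R}$, the $s$-sparse vectors of $\mathbb R^m$ lie, after padding, in $\Sigma(g,2^{n_R};g,s)$.

For $j=R,R-1,\dots,1$ in turn, apply Lemma 3.3 with $F=2^{n_{j-1}/2}$, $\ell=2\nu$ and the sketch of level $j$ and height $\tau_*$. Since $2\rho_j\tau_*\le2^{\mu/2}$, round $j$ reduces the cell length from $2^{n_j}$ to $2^{n_{j-1}}$. It has $\tilde O(\nu)$ stages and gap $W_j+1$. The sparsity remains $O(s)$ through the $R$ rounds. Each round therefore adds $O(\nu s/\tau_*)=O(s/\beta_*)$ to the bound on the number of nonzero cells.

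The cells now have length $2^\mu$. Apply Lemma 3.4 with $\beta=\beta_*$ and the sketch of level $0$ and height $2^\mu$. This reduction has $\mu+1$ stages and gap $W_0$. It ends in a set $\Sigma(g',\beta_*;K,\infty)$ with
$$g\le K=O(s/\beta_*),\qquad g'\le g\,2^{n_R+\dots+n_0}\le2^{n^2}K.$$
By the choice of $\beta_*$, Lemma 2.1 with $t=n^2$ and Lemma 3.5 give a matrix with $O(K\beta_*)=O(s)$ rows and loss $\log(8\beta_*)$ on this set.

Now apply Lemma 3.1 to the reductions in reverse order. The number of rows does not change. Let $U_j$ be the resulting loss on the set whose cells have length $2^{n_j}$. Then
$$U_0=\tilde O(\nu^3),\qquad U_j=\tilde O\big(\nu(W_j+U_{j-1}+1)\big),$$
so $U_j=\tilde O(\nu^{j+4})$. In both cases of this step, the final loss is
$$\tilde O(\nu^{R+4})=\tilde O(n^{1+4/R})=O(n^{1+\alpha}).$$

*Running time.* Every matrix above has dimensions at most $m2^{O(n)}=m^{O(1)}$. Each is a product of a bounded number of factors. These factors are assembled from Vandermonde matrices, the matrices $E$, expanders, powers of two with exponents $n^{O(1)}$, and $\tilde O(1)$ matrices of levels already constructed. The recursion has bounded depth. Hence all entries are rationals of polynomial bit length, and the total time is $m^{O(1)}$. □

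We can now state the main result.

**Theorem 3.2.** *Fix $\alpha>0$. Let $1\le k\le m$, $d\ge1$ and $N=md$.*

*(i) There are $C,c>0$, depending only on $\alpha$, and an explicit $M\times N$ matrix $\Phi$ with $M\le Ckd$ such that the following holds for all*
$$0<p\le\frac{c}{\ln^{1+\alpha}(em/k)}. \tag{12}$$
*For every $\mathbf x\in\mathbb R^N$ and every $\mathbf y$ with $\|\Phi\mathbf x-\mathbf y\|_2\le\epsilon$, each minimizer of (1) obeys (6) with $M_0=M/d$. In particular, when $\epsilon=0$, every block $k$-sparse $\mathbf x$ is the unique minimizer.*

*(ii) For each $\delta\in(0,1)$ there are $C',c'>0$, depending only on $\alpha$ and $\delta$, and an explicit $M\times N$ matrix $\Psi$ with $M\le C'kd$ such that $M^{-1/p}\Psi$ has $\delta_k\le\delta$ for all*
$$0<p\le\frac{c'}{\ln^{1+\alpha}(em/k)+\ln(kd)}. \tag{13}$$

*(iii) For each $b>1$, statement (ii) holds with condition (2) in place of $\delta_k\le\delta$, and with constants depending only on $\alpha$ and $b$.*

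**Proof.** For (i), combine Theorem 3.1 for $s=\min(17k,m)$ with Theorem 2.1. For (ii), combine Theorem 3.1 for $s=k$ with Theorem 2.2. For (iii), note that $(a+1)k\le(\lceil b^2\rceil+1)k$. Apply (ii) at order $\min(m,(\lceil b^2\rceil+1)k)$ with a fixed $\delta<(b-1)/(b+1)$. □

**Remark 3.1.** Let $d$ be bounded, $k\ge2$ and $m/k\to\infty$. By (5), recovery from $O(kd)$ measurements forces $p=O(1/\ln(m/k))$ for every matrix. So the power $1+\alpha$ in (12) cannot be replaced by any number below $1$.

**Remark 3.2.** If $k\le m^{1-\zeta}$ for a fixed $\zeta>0$ and $d\le m$, the ranges (12) and (13) agree up to constants. Blocks of unequal lengths $d_i$ are covered by taking $d=\max_id_i$ and deleting the unused columns, since the inequalities used in the proofs remain valid for vectors padded with zeros.

**Remark 3.3.** The constants in Theorem 3.2 are very large, and the degree of the polynomial running time may depend on $\alpha$. The result is asymptotic, and we report no numerical experiments. As in [4], the guarantees concern global minimizers of (1). We do not claim that these can be computed efficiently.

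## 4. Conclusion

We have shown that mixed $l_2/l_p$-minimization recovers all block $k$-sparse signals from $O(kd)$ deterministic measurements whenever $p\le c_\alpha/\ln^{1+\alpha}(em/k)$, with stability under noise and imperfect sparsity. For bounded block length, this is the range known for Gaussian matrices up to an arbitrarily small power of the logarithm. In the range (13), the block restricted $p$-isometry condition of [4] is also met by rescaled explicit matrices. We have not settled the case $\alpha=0$, nor obtained a deterministic version of the full bound (4) for larger $p$ and long blocks.

## References

[1] Y.C. Eldar, M. Mishali, Robust recovery of signals from a structured union of subspaces, IEEE Trans. Inf. Theory 55 (11) (2009) 5302–5316.

[2] R. Chartrand, V. Staneva, Restricted isometry properties and nonconvex compressive sensing, Inverse Probl. 24 (3) (2008) 035020.

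[3] Y. Shen, S. Li, Restricted $p$-isometry property and its application for nonconvex compressive sensing, Adv. Comput. Math. 37 (2012) 441–452.

[4] Y. Wang, J. Wang, Z. Xu, Restricted $p$-isometry properties of nonconvex block-sparse compressed sensing, Signal Process. 104 (2014) 188–196.

[5] S. Foucart, A. Pajor, H. Rauhut, T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, J. Complexity 26 (2010) 629–640; arXiv:1002.0672.

[6] R.A. DeVore, Deterministic constructions of compressed sensing matrices, J. Complexity 23 (2007) 918–925.

[7] J. Bourgain, S.J. Dilworth, K. Ford, S. Konyagin, D. Kutzarova, Explicit constructions of RIP matrices and related problems, Duke Math. J. 159 (2011) 145–185.

[8] C. Kümmerle, D.G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475, 2026.

[9] P. Indyk, Explicit constructions for compressed sensing of sparse signals, in: Proc. ACM-SIAM Symposium on Discrete Algorithms, 2008, pp. 30–33.

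[10] R. Berinde, A.C. Gilbert, P. Indyk, H. Karloff, M.J. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, in: Proc. 46th Allerton Conference, 2008; numbering as in arXiv:0804.4666.

[11] S. Foucart, M.J. Lai, Sparsest solutions of underdetermined linear systems via $l_q$-minimization for $0<q\le1$, Appl. Comput. Harmon. Anal. 26 (3) (2009) 395–407.

[12] B. Beckermann, The condition number of real Vandermonde, Krylov and positive definite Hankel matrices, Numer. Math. 85 (2000) 553–577.

[13] Y. Minsky, A. Trachtenberg, Scalable set reconciliation, in: Proc. 40th Allerton Conference, 2002.

[14] N. Alon, J. Edmonds, M. Luby, Linear time erasure codes with nearly optimal recovery, in: Proc. IEEE Symposium on Foundations of Computer Science, 1995, pp. 512–519.

[15] M. Capalbo, O. Reingold, S. Vadhan, A. Wigderson, Randomness conductors and constant-degree lossless expanders, in: Proc. ACM Symposium on Theory of Computing, 2002, pp. 659–668.

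[16] N. Alon, J. Bruck, J. Naor, M. Naor, R.M. Roth, Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs, IEEE Trans. Inf. Theory 38 (2) (1992) 509–516.

[17] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, Bull. Amer. Math. Soc. 43 (2006) 439–561.

[18] V. Guruswami, C. Umans, S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes, J. ACM 56 (4) (2009), Article 20.
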